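\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,a4wide}

\journal{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rem}[thm]{Remark}
\newdefinition{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Mb}{\overline{\mathfrak{M}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}

\begin{frontmatter}

\title{\LARGE Independence in limits of monotone shock models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a copula be a limit of models whose components are increasing functions of independent shocks. We prove that it is also a limit of such models in which no shock is shared by two components that are independent under the copula. The proof rests on a removal theorem for Harris's inequality: for a fixed number of increasing events, small covariances can be turned into disjoint sets of shocks, at a polynomial cost in the joint law that does not depend on the number of shocks. We deduce sharp Fr\'echet-type bounds, a characterization of the patchworks over the independence copula that are limits of shock models, and a weak, H\"older-type form of Sahi's conjecture for three events.
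\end{abstract}

\end{frontmatter}

\section{Introduction}

Positive dependence between the components of a system is often explained by independent shocks, each of which pushes the components it reaches in the same direction. The Marshall--Olkin model \cite{MO67}, Marshall's copulas \cite{Mar96}, maxmin copulas \cite{OR16} and exogenous shock models \cite{MSS16} are all of this kind. One would like to know how much of the shock mechanism can be read from the copula.

For semilinear copulas \cite{DKMS08} there is a precise answer. The semilinear copula with diagonal $\delta$ is the law of $(Z_0\vee Z_1,Z_0\vee Z_2)$, where the common shock $Z_0$ has distribution function $t^2/\delta(t)$ and the individual shocks $Z_1,Z_2$ have distribution function $\delta(t)/t$. Durante, Fern\'andez-S\'anchez and \'Ubeda-Flores \cite{DFU} proved that such a copula is extreme in its class exactly when, at almost every $t$, one of the inequalities $1/t\le\delta'(t)/\delta(t)\le2/t$ is an equality. Each equality says that one kind of shock is absent at level $t$. Moj\v{s}kerc and Omladi\v{c} \cite{MOm22} developed this reading for other bivariate shock models.

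We ask whether equality still signals an absent shock when the dimension, the number of shocks and the increasing link functions are arbitrary. The basic constraint is then Harris's inequality \cite{Har60}, by which increasing functions of independent variables have non-negative covariance. For a given finite model, equality holds only if the two functions depend on disjoint sets of shocks. A compact class of copulas, however, must also contain the limits of such models, and there this argument is lost. The sum and the maximum of $n$ independent standard normal variables become independent as $n\to\infty$, although each of them needs almost all of the variables.

Little is known about these limits. Kahn \cite{Kah22} used the equality case to find an associated law that no finite model produces, and pointed out how hard it is to say anything about limits. Gladkov \cite{Gla24} excluded Kahn's example from the limits too, by means of a new quadratic inequality. The results of Talagrand \cite{Tal96} and their refinements \cite{Eld19,KKM16,KMS14} bound a covariance from below in terms of influences. They do not yield disjoint sets of shocks, and the example above shows that no statement about the original model can.

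We show that the equality case survives in the limit, provided that the approximating models may be changed. If a $d$--copula is a limit of monotone shock models, then it is a limit of monotone shock models in which its independent pairs of components share no shock (Theorem \ref{T:main}). This follows from a quantitative result, Theorem \ref{T:removal}, whose constants depend on the number of functions considered but not on the number of shocks. We use it to describe faces of the closed convex hull of the shock copulas, to find best-possible bounds, and to decide which patchworks of the extreme semilinear copulas studied in \cite[Section 4]{DFU} are limits of shock models. Finally, we extend Kahn's theorem from finite models to their limits, in a form that is a weak version of a conjecture of Sahi \cite{Sah08}.

\section{Preliminaries}

A \emph{$d$--copula} is a distribution function on $[0,1]^d$ with uniform margins (see \cite{DS16}). We write $C_{ij}$ for the bivariate margins of $C$, and $\Pi$ for the independence copula. For copulas, weak and uniform convergence coincide. Throughout, \emph{increasing} means Borel measurable and non-decreasing in each variable.

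A random vector $Y=(Y_1,\dots,Y_d)$ is a \emph{shock vector} if
$$Y_i=f_i(Z_1,\dots,Z_n),\qquad i=1,\dots,d,$$
for some $n$, some independent real random variables $Z_k$ and some increasing functions $f_i$. Let $G$ be a graph on $\{1,\dots,d\}$. We call $Y$ a \emph{$G$--shock vector} if, in addition, each $f_i$ depends only on the variables in a set $S_i$, and $S_i\cap S_j=\emptyset$ for all distinct non-adjacent $i,j$. In other words, the components reached by any one shock form a clique of $G$.

We denote by $\M_d$ and $\M_d(G)$ the sets of $d$--copulas that are distribution functions of shock vectors and of $G$--shock vectors. Their closures are $\Mb_d$ and $\Mb_d(G)$. For binary vectors, the analogues of $\M_d$ and $\Mb_d$ are the classes called FUI and UI in \cite{Kah22}.

By Harris's inequality, a shock vector is \emph{associated}: any two bounded increasing functions of it have non-negative covariance. Association is preserved by convergence in law \cite{EPW67}. In particular, $C_{ij}\ge\Pi$ for every $C\in\Mb_d$.

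\begin{lem}\label{L:uniform}
If the laws of $G$--shock vectors $Y^{(n)}$ converge weakly to a copula $C$, then $C\in\Mb_d(G)$.
\end{lem}
\begin{proof}
Add $\xi_i/n$ to $Y^{(n)}_i$, where the $\xi_i$ are new independent uniform shocks, and apply to each component its own distribution function, which is now continuous. The result is a $G$--shock vector with uniform margins. The marginal distribution functions converge uniformly to the uniform one, so the limit law is still $C$.
\end{proof}

Every real random variable is, in law, an increasing function of a standard normal one. We may therefore take the shocks to be the coordinates of a standard Gaussian vector $X$. For functions on $\R^n$, the mean $\mu(f)$, the covariance and the norms refer to the standard Gaussian measure. We set
$$\Av_Sf=\E[f(X)\mid X_k,\ k\in S],\qquad \Inf_k(f)=\E[X_kf(X)].$$
If $f\colon\R^n\to[0,1]$ is increasing, then so is $\Av_Sf$. The numbers $\Inf_k(f)$ are then non-negative (they are the geometric influences used in \cite{KMS14}), and Bessel's inequality gives
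\begin{equation}\label{eq:bessel}
\sum_k\Inf_k(f)^2\le1 .
\end{equation}

Let $P_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}X)$ for $0\le\rho\le1$. If $f=\sum_\ell f^{[\ell]}$ is the Hermite expansion of $f$, grouped by degree, then $P_\rho f=\sum_\ell\rho^\ell f^{[\ell]}$ and $\sum_k\|\partial_kf^{[\ell]}\|_2^2=\ell\|f^{[\ell]}\|_2^2$. We shall use Nelson's hypercontractive inequality \cite{Nel73}:
\begin{equation}\label{eq:nelson}
\|P_\rho f\|_2\le\|f\|_{1+\rho^2}.
\end{equation}

\section{A removal theorem for common shocks}\label{sec:removal}

A small covariance gives nearly disjoint sets of shocks when only a few shocks matter. This is the content of the following elementary estimates.

\begin{lem}\label{L:basic}
Let $f,g\colon\R^n\to[0,1]$ be increasing. Then:
\begin{enumerate}
\item[(a)] $\Cov(f,g)\ge\Inf_k(f)^2\,\Inf_k(g)^2$ for every $k$;
\item[(b)] $\|f-\Av_Sf\|_1\le3\sum_{k\notin S}\Inf_k(f)$ for every $S$.
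\end{enumerate}
\end{lem}
\begin{proof}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $q=\Phi(1-\Phi)$. Since $\varphi(x)=\Cov(X_1,\mathbf 1_{\{X_1>x\}})$, we have $\varphi^2\le q$. Since $1-\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$, we have $2q\le3\varphi$. For $n=1$, moreover, $\Inf_1(f)=\int\varphi\,df$.

(a) Harris's inequality, applied conditionally on $X_k$, gives $\Cov(f,g)\ge\Cov(\Av_{\{k\}}f,\Av_{\{k\}}g)$. Hence we may assume $n=1$. Then
$$\Cov(f,g)=\iint\Phi(x\wedge y)\bigl(1-\Phi(x\vee y)\bigr)\,df(x)\,dg(y)\ge\int q\,df\int q\,dg .$$
The measure $df$ has mass at most $1$, so $\int q\,df\ge\int\varphi^2\,df\ge\Inf_1(f)^2$. The same holds for $g$.

(b) For $n=1$ and an independent copy $X'$ of $X$, we have $\E|f(X)-f(X')|=2\int q\,df\le3\Inf_1(f)$. In general, resample the coordinates outside $S$ one at a time, apply this bound conditionally on the other coordinates, and use Jensen's inequality.
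\end{proof}

It remains to reduce the number of relevant shocks. An ordinary approximation is not enough for this purpose. It could raise the covariances by the approximation error, which is far too large for Lemma \ref{L:basic}. We shall instead merge shocks by a random operation that, on average, raises no covariance at all.

The operation freezes a small part of many similar shocks and collects their common effect into one new shock. Gradual conditioning on Gaussian observations is borrowed from Eldan's stochastic localization \cite{Eld13}. The next lemma, a hypercontractive estimate in the manner of \cite{BKS99,Tal96}, shows that the small part acts almost linearly.

\begin{lem}\label{L:linear}
Let $g\colon\R^n\to[0,1]$ be increasing. Suppose that $L\ge1$, that $\Inf_k(g)\ge e^{-L}$ for all $k$, and that $0<\kappa\le1/(2L)$. Then
$$P_{\sqrt\kappa}\,g(z)=\mu(g)+\sqrt\kappa\sum_k\Inf_k(g)\,z_k+R(z),$$
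where $R$ is orthogonal to the affine functions and $\|R\|_2^2\le16L\kappa^2\sum_k\Inf_k(g)^2$.
\end{lem}
\begin{proof}
The function
$$u_k(x)=\partial_kP_{1/\sqrt2}\,g(x)=\E\bigl[X_k\,g\bigl((x+X)/\sqrt2\bigr)\bigr]$$
takes values in $[0,1]$ and has mean $\Inf_k(g)/\sqrt2$. By \eqref{eq:nelson},
$$\|P_{1/\sqrt L}\,u_k\|_2\le\|u_k\|_{1+1/L}\le\Inf_k(g)^{L/(L+1)}\le e\,\Inf_k(g).$$
Squaring and summing over $k$, we obtain
$$\sum_{\ell\ge1}\ell\,2^{-\ell}L^{1-\ell}\|g^{[\ell]}\|_2^2\le e^2\sum_k\Inf_k(g)^2 .$$
For $\ell\ge2$ we have $\kappa^\ell\le2L\kappa^2(2L)^{1-\ell}\le2L\kappa^2\cdot\ell\,2^{-\ell}L^{1-\ell}$. The claim follows, because $\|R\|_2^2=\sum_{\ell\ge2}\kappa^\ell\|g^{[\ell]}\|_2^2$ and $2e^2<16$.
\end{proof}

An affine map is increasing when its matrix has non-negative entries. Composition with such a map turns increasing functions into increasing functions.

\begin{lem}\label{L:merge}
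Let $g_1,\dots,g_r\colon\R^n\to[0,1]$ be increasing, and let $0<\theta\le1/15$, $L\ge1$ and $\kappa=\theta^2/L$. Suppose that a set $B\subseteq\{1,\dots,n\}$ and numbers $\beta_a\ge e^{-L}$ satisfy $\kappa|B|\ge16$ and
$$\beta_a\le\Inf_k(g_a)\le(1+\theta)\beta_a\qquad\text{for all }k\in B\text{ and all }a .$$
Then there is a random increasing affine map $\pi\colon\R^{n+1}\to\R^n$ such that the functions $g_a'=g_a\circ\pi$ satisfy, for all $a$ and $b$:
\begin{enumerate}
\item[(i)] $\E\,\mu(g_a')=\mu(g_a)$ and $\E\bigl(\mu(g'_a)-\mu(g_a)\bigr)^2\le400\,\theta^2\kappa|B|\beta_a^2$;
\item[(ii)] $\E\Cov(g_a',g_b')\le\Cov(g_a,g_b)$;
\item[(iii)] $\E\sum_k\Inf_k(g'_a)\le\sum_k\Inf_k(g_a)-\kappa|B|\beta_a/4$.
\end{enumerate}
Here $\E$ is the expectation over $\pi$.
\end{lem}
\begin{proof}
Put $\sigma=15\theta\le1$. Let $\xi=(\xi_0,\dots,\xi_n)$ be standard Gaussian, and let $\omega=(\omega_k)_{k\in B}$ be an independent centred Gaussian vector with covariance matrix $\mathrm{Id}-(1-\sigma^2)|B|^{-1}\mathbf 1\mathbf 1^{\top}$. For $k\in B$ set
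$$Z_k=\omega_k+\sqrt{(1-\sigma^2)/|B|}\;\xi_0,\qquad X_k=\sqrt\kappa\,Z_k+\sqrt{1-\kappa}\,\xi_k ,$$
and for $k\notin B$ set $X_k=\xi_k$. Both $Z$ and $X$ are standard Gaussian. For fixed $\omega$, let $\pi$ be the increasing affine map $\xi\mapsto X$. Thus $\mu(g_a')=\E[g_a(X)\mid\omega]$.

Let $W=|B|^{-1/2}\sum_{k\in B}Z_k$. Lemma \ref{L:linear}, applied to $\Av_Bg_a$ on $\R^B$, gives
$$\E[g_a(X)\mid\omega,\xi_0]=P_{\sqrt\kappa}\,\Av_Bg_a(Z)=\mu(g_a)+\sqrt{\kappa|B|}\,\beta_a\,(W+R_a),$$
where $R_a$ is centred and
$$\E R_a^2\le\theta^2+16L\kappa(1+\theta)^2\le25\theta^2 .$$
The term $\theta^2$ comes from replacing $\Inf_k(g_a)$ by $\beta_a$ in the linear part. Conditioning on $\omega$, we find
$$\mu(g'_a)=\mu(g_a)+\sqrt{\kappa|B|}\,\beta_a\,(W'+R_a').$$
Here $W'=|B|^{-1/2}\sum_k\omega_k$ has variance $\sigma^2$, and $R_a'$ is centred with $L^2$ norm at most $5\theta=\sigma/3$. This proves (i). It also gives
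$$\E\bigl[(W'+R'_a)(W'+R'_b)\bigr]\ge\sigma^2\left(1-\frac23-\frac19\right)>0 .$$
Hence $\mu(g_a')$ and $\mu(g_b')$ are positively correlated, and (ii) follows from the law of total covariance.

Finally, $\E\Inf_k(g_a')=\E[\xi_kg_a(X)]=\sum_l\E[\xi_kX_l]\,\Inf_l(g_a)$. This equals $\sqrt{1-\kappa}\,\Inf_k(g_a)$ for $k\in B$, and $\Inf_k(g_a)$ for the other $k\ge1$. For $k=0$ it is at most $\sqrt{\kappa/|B|}\sum_{l\in B}\Inf_l(g_a)$. Since $\sqrt{1-\kappa}\le1-\kappa/2$ and $\sqrt{\kappa/|B|}\le\kappa/4$, we obtain (iii).
\end{proof}

We can now prove the removal theorem.

\begin{thm}\label{T:removal}
For every $r\ge1$ there is a constant $K_r$ such that the following holds with $c_r=1/(224(r+2))$. Let $n\ge1$, let $f_1,\dots,f_r\colon\R^n\to[0,1]$ be increasing, and let $0<\varepsilon\le1$. Then there are an integer $N$, an increasing affine map $\pi\colon\R^N\to\R^n$ and sets $S_1,\dots,S_r\subseteq\{1,\dots,N\}$ such that, for all $a$ and $b$:
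\begin{enumerate}
\item[(i)] $|\mu(f_a\circ\pi)-\mu(f_a)|\le K_r\varepsilon^{c_r}$;
\item[(ii)] $\|f_a\circ\pi-\Av_{S_a}(f_a\circ\pi)\|_1\le K_r\varepsilon^{c_r}$;
\item[(iii)] $S_a\cap S_b=\emptyset$ whenever $\Cov(f_a,f_b)\le\varepsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
Set $T=\varepsilon^{-1/14}$ and $\alpha=1/(8(r+2))$, so that $\varepsilon^{c_r}=T^{-\alpha/2}$. We may assume that $T$ exceeds any given constant depending only on $r$. Otherwise the identity map and $S_a=\emptyset$ will do, for a suitable $K_r$.

\emph{Step 1: a potential.} Define
$$\bar f=\frac1r\sum_af_a,\qquad g_a=(1-\varepsilon)f_a+\varepsilon\bar f,\qquad \mathcal P=\{(a,b)\colon\Cov(f_a,f_b)\le\varepsilon\}.$$
Then $|g_a-f_a|\le\varepsilon$, and hence $\Cov(g_a,g_b)\le2\varepsilon$ on $\mathcal P$. For an increasing affine map $\pi\colon\R^N\to\R^n$, write
$$s_k=\Inf_k(\bar f\circ\pi),\qquad s(\pi)=\sum_{k=1}^Ns_k,\qquad t=T+s(\pi).$$
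The number $s_k$ is the average over $a$ of $\Inf_k(g_a\circ\pi)$, and
\begin{equation}\label{eq:comparable}
\varepsilon s_k\le\Inf_k(g_a\circ\pi)\le rs_k .
\end{equation}
Call $k$ \emph{small} if $s_k\le t^{\alpha-1}$, and \emph{large} otherwise. Call $\pi$ \emph{reduced} if the sum of $s_k$ over the small indices is at most $t^{-1/2}$.

Choose $\lambda>0$ with $\lambda\,s(\mathrm{id})\le T^{-\alpha}$. Consider the increasing concave function
$$\psi(x)=\lambda x+1600\,r^2\int_0^x(T+y)^{-1-\alpha}\,dy$$
and the potential
$$\Psi(\pi)=\sum_a\bigl(\mu(g_a\circ\pi)-\mu(g_a)\bigr)^2+T^{13}\sum_{(a,b)\in\mathcal P}\Cov(g_a\circ\pi,g_b\circ\pi)+\psi(s(\pi)).$$
All its terms are non-negative. For a constant $K$ depending only on $r$,
\begin{equation}\label{eq:start}
\Psi(\mathrm{id})\le\frac{2r^2}{T}+\left(1+\frac{1600r^2}{\alpha}\right)T^{-\alpha}\le KT^{-\alpha}\le1 .
\end{equation}

\emph{Step 2: a map that is not reduced has many similar shocks.} Suppose that $\pi$ is not reduced. For an integer $j$, let $D_j$ be the set of small indices with $e^{-j-1}<s_k\le e^{-j}$. If $D_j\neq\emptyset$, then $e^{j+1}>t^{1-\alpha}$. In particular, $j$ is large and $\log T\le\log t\le2j$. We claim that some $j$ satisfies
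\begin{equation}\label{eq:crowded}
|D_j|\ge e^{j/3}\qquad\text{and}\qquad e^{-j}\ge\frac1{2N\sqrt t}.
\end{equation}
Indeed, the classes that violate the second condition contribute at most $t^{-1/2}/2$ to $\sum s_k$. Those that violate the first contribute at most
$$\sum_{j\colon e^{j+1}>t^{1-\alpha}}e^{-2j/3}\le5\,t^{-2(1-\alpha)/3}\le\frac{t^{-1/2}}2 .$$
If there were no other class, $\pi$ would be reduced.

Fix $j$ as in \eqref{eq:crowded}, and put
$$\theta=t^{-\alpha},\qquad L=j+1+14\log T\le30j,\qquad\kappa=\theta^2/L .$$
By \eqref{eq:comparable}, the numbers $\Inf_k(g_a\circ\pi)$ with $k\in D_j$ lie in $[e^{-L},re^{-j}]$. This interval has logarithmic length at most $30j$. It is therefore covered by at most $61j/\theta$ intervals $[\beta,(1+\theta)\beta]$ with $\beta\ge e^{-L}$. By the pigeonhole principle there are $B\subseteq D_j$ and $\beta_1,\dots,\beta_r\ge e^{-L}$ such that $|B|\ge e^{j/3}(\theta/(61j))^r$ and
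$$\beta_a\le\Inf_k(g_a\circ\pi)\le(1+\theta)\beta_a\qquad\text{for all }k\in B\text{ and all }a .$$
Since $\theta^{r+2}=t^{-1/8}\ge e^{-j/4}$, we have
$$\kappa|B|\ge\frac{e^{j/12}}{(61j)^{r+1}}\ge16 .$$

\emph{Step 3: merging these shocks lowers the potential.} Apply Lemma \ref{L:merge} to the functions $g_a\circ\pi$, and let $\pi'\colon\R^{N+1}\to\R^n$ be the composition of $\pi$ with the resulting random map. Let $\bar\beta=r^{-1}\sum_a\beta_a$. For $k\in B$ we have $s_k/2\le\bar\beta\le s_k\le t^{\alpha-1}$.

By part (i) of the lemma, the expected increase of the first sum in $\Psi$ is at most
$$400\,\theta^2\kappa|B|\,r^2\bar\beta^2\le400\,r^2t^{-1-\alpha}\kappa|B|\bar\beta .$$
By part (ii), the second sum does not increase in expectation. By part (iii) and concavity,
$$\E\,\psi(s(\pi'))\le\psi(s(\pi))-\bigl(\lambda+1600\,r^2t^{-1-\alpha}\bigr)\frac{\kappa|B|\bar\beta}4 .$$
Adding these bounds gives $\E\Psi(\pi')\le\Psi(\pi)-4\lambda\bar\beta$. In view of \eqref{eq:crowded}, some realization of $\pi'$ satisfies
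\begin{equation}\label{eq:descent}
\Psi(\pi')\le\Psi(\pi)-\frac{\lambda}{eN\sqrt t}.
\end{equation}

Start from the identity and replace $\pi$ by such a $\pi'$ for as long as $\pi$ is not reduced. Along the way, $\lambda s(\pi)\le\Psi(\pi)\le1$, so $t\le T+1/\lambda$. The dimension $N$ grows by one at each step. Since the harmonic series diverges and $\Psi\ge0$, inequality \eqref{eq:descent} forces the procedure to stop. We thus obtain a reduced map $\pi$ with $\Psi(\pi)\le KT^{-\alpha}\le1$.

\emph{Step 4: the reduced map has the required properties.} The first sum in $\Psi$ and the bound $|g_a-f_a|\le\varepsilon$ give (i).

By \eqref{eq:bessel}, there are at most $t^2$ large indices, and they contribute at most $t^{1-\alpha}$ to $s(\pi)$. Hence $t-T\le t^{1-\alpha}+1\le t/2$. So $t\le2T$, and there are at most $4T^2$ large indices. Define
$$S_a=\{k\colon\Inf_k(g_a\circ\pi)\ge T^{-3}\}.$$
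Treating small and large indices separately, we get from Lemma \ref{L:basic}(b) and \eqref{eq:comparable} that
$$\|g_a\circ\pi-\Av_{S_a}(g_a\circ\pi)\|_1\le3\bigl(rT^{-1/2}+4T^{-1}\bigr).$$
This implies (ii). Finally, if $(a,b)\in\mathcal P$, then $\Cov(g_a\circ\pi,g_b\circ\pi)\le T^{-13}$, because $\Psi(\pi)\le1$. By Lemma \ref{L:basic}(a), an index in $S_a\cap S_b$ would make this covariance at least $T^{-12}$. This proves (iii).
\end{proof}

\begin{rem}
The map $\pi$ cannot be omitted. Let $f_1$ and $f_2$ indicate that $\sum_kX_k$ and $\max_kX_k$ exceed their medians. Then $\Cov(f_1,f_2)\to0$ as $n\to\infty$. Yet both functions stay at an $L^1$ distance bounded away from zero from all functions of at most $n/2$ coordinates.
\end{rem}

\section{Shock copulas with independent pairs}

By including products among the functions of Theorem \ref{T:removal}, we can control a whole joint law.

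\begin{thm}\label{T:main}
Let $G$ be a graph on $\{1,\dots,d\}$, and let the $[0,1]^d$--valued vector $Y$ be a limit in law of shock vectors. Then $Y$ is a limit in law of $G$--shock vectors if, and only if, $Y_i$ and $Y_j$ are independent for all distinct non-adjacent $i,j$. In particular,
$$\Mb_d(G)=\bigl\{C\in\Mb_d\colon C_{ij}=\Pi\text{ for all distinct non-adjacent }i,j\bigr\}.$$
\end{thm}
\begin{proof}
Independence is preserved in the limit, so the condition is necessary.

Conversely, let $Y^{(n)}\to Y$ in law. After truncation, each $Y^{(n)}$ is an increasing $[0,1]^d$--valued function of a standard Gaussian vector. Choose $\varepsilon_n\in\,]0,1]$ tending to $0$ such that $\Cov(Y_i^{(n)},Y_j^{(n)})\le\varepsilon_n$ for all distinct non-adjacent $i,j$.

Fix $\ell\ge1$, and let $r$ be the number of monomials of degrees $1,\dots,\ell$ in $d$ variables. Apply Theorem \ref{T:removal} to these monomials in $Y^{(n)}$, with $\varepsilon=\varepsilon_n$. Let $S_i$ be the set attached to the monomial $Y_i^{(n)}$, and define
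$$\widetilde Y_i^{(n)}=\Av_{S_i}\bigl(Y_i^{(n)}\circ\pi\bigr).$$
By (iii), $\widetilde Y^{(n)}$ is a $G$--shock vector. By (i) and (ii), its moments of degree at most $\ell$ differ from those of $Y^{(n)}$ by at most $(\ell+1)K_r\varepsilon_n^{c_r}$. They therefore converge to those of $Y$. A diagonal choice of $\ell$ and $n$ gives $G$--shock vectors in $[0,1]^d$ all of whose moments converge to those of $Y$, and this implies convergence in law. The statement about copulas follows from Lemma \ref{L:uniform}.
\end{proof}

The first consequence identifies a family of faces by the shocks that are absent from them.

\begin{cor}
The closed convex hull of $\M_d(G)$ is an exposed face of the closed convex hull of $\M_d$. It is the set on which the sum of Spearman's rho over the non-adjacent pairs attains its minimum value $0$.
\end{cor}
\begin{proof}
This sum is a continuous affine functional. It is non-negative on $\Mb_d$, since $C_{ij}\ge\Pi$ there. By Theorem \ref{T:main}, its zero set in $\Mb_d$ is $\Mb_d(G)$. Every point of the closed convex hull is the barycentre of a probability measure on the compact set $\Mb_d$. The functional vanishes at that point exactly when the measure is concentrated on $\Mb_d(G)$.
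\end{proof}

The second consequence gives best-possible pointwise bounds. Let $\mathcal W(G)$ be the set of $w\in[0,1]^d$ such that $\sum_{i\in Q}w_i\le1$ for every clique $Q$ of $G$.

\begin{cor}
Let $u\in\,]0,1[^d$. Among the copulas $C\in\Mb_d$ with $C_{ij}=\Pi$ for all distinct non-adjacent $i,j$, the bounds
$$\prod_{i=1}^du_i\le C(u)\le\min_{w\in\mathcal W(G)}\prod_{i=1}^du_i^{w_i}$$
hold and are attained.
\end{cor}
\begin{proof}
The lower bound follows from association and is attained under independence.

For the upper bound we use Finner's inequality \cite{Fin92}. Suppose that events $E_i$ depend on sets $S_i$ of independent variables, and that weights $w_i\ge0$ satisfy $\sum_{i\colon k\in S_i}w_i\le1$ for each $k$. The inequality states that $\PP(\bigcap_iE_i)\le\prod_i\PP(E_i)^{w_i}$. This proves the upper bound on $\M_d(G)$, and Theorem \ref{T:main} extends it to the stated class.

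Put $x_i=-\log u_i$. By linear programming duality there are numbers $y_Q\ge0$, indexed by the cliques, with
$$\sum_Qy_Q=\max_{w\in\mathcal W(G)}\sum_iw_ix_i\qquad\text{and}\qquad\sum_{Q\ni i}y_Q\ge x_i\quad\text{for all }i.$$
By moving weight from $Q$ to $Q\setminus\{i\}$, we can make all these inequalities equalities. Take independent uniform shocks $Z_Q$ for the cliques with $y_Q>0$, and let $U_i=\max_{Q\ni i}Z_Q^{x_i/y_Q}$. This Marshall--Olkin vector has uniform margins. Its copula belongs to $\M_d(G)$ and takes the value $\exp(-\sum_Qy_Q)$ at $u$.
\end{proof}

For instance, if $G$ is a cycle of length five, the diagonal section is at most $t^{5/2}$.

\section{Patchworks of extreme semilinear copulas}

Theorem \ref{T:main} also has consequences in dimension two, because it can be applied to increasing functions of the components. We consider rectangular patchworks with background copula $\Pi$ (see \cite{DD07,DSS09}).

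Fix grids $0=a_0<\dots<a_p=1$ and $0=b_0<\dots<b_q=1$, and bivariate copulas $D_{ij}$ for $i\le p$ and $j\le q$. Let $I$ and $J$ be independent, with $\PP(I=i)=a_i-a_{i-1}$ and $\PP(J=j)=b_j-b_{j-1}$. Given $(I,J)=(i,j)$, let $(A,B)$ have law $D_{ij}$, and set
\begin{equation}\label{eq:patch}
U=a_{I-1}+(a_I-a_{I-1})A,\qquad V=b_{J-1}+(b_J-b_{J-1})B .
\end{equation}
The law of $(U,V)$ is the \emph{patchwork with blocks $D_{ij}$}. These are exactly the copulas that agree with $\Pi$ on the grid lines. Note that $U$ is independent of $J$, and $V$ is independent of $I$.

\begin{thm}\label{T:patch}
The patchwork with blocks $D_{ij}$ belongs to $\Mb_2$ if, and only if, there is a vector $(A_1,\dots,A_p,B_1,\dots,B_q)$ with law in $\Mb_{p+q}$ such that $(A_i,B_j)$ has law $D_{ij}$ for all $i,j$.
\end{thm}
\begin{proof}
Suppose that such a vector exists. Approximate it by shock vectors with values in $[0,1]^{p+q}$, add $I$ and $J$ as new shocks, and use \eqref{eq:patch} with $A=A_I$ and $B=B_J$. The variables $U$ and $V$ are increasing in all the shocks, including $I$ and $J$. So the patchwork belongs to $\Mb_2$, by Lemma \ref{L:uniform}.

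Conversely, suppose that the law of $(U,V)$ belongs to $\Mb_2$. The indices $I$ and $J$ are increasing functions of $U$ and $V$, continuous almost everywhere. Hence $(U,V,I/p,J/q)$ is a limit in law of shock vectors. Apply Theorem \ref{T:main} to the independent pairs $(U,J)$, $(V,I)$ and $(I,J)$, and then rescale and round the last two components. This gives shock vectors $(U',V',I',J')$ converging in law to $(U,V,I,J)$, with $I'$ and $J'$ integer-valued and
$$I'=I'(Z^1),\qquad J'=J'(Z^2),\qquad U'=U'(Z^0,Z^1),\qquad V'=V'(Z^0,Z^2).$$
Here $Z^1$ and $Z^2$ are the disjoint groups of shocks that reach $I'$ and $J'$, and $Z^0$ consists of the remaining shocks.

Let $x\mapsto Q_i(z^0,x)$ be the quantile function of $U'(z^0,Z^1)$ given $I'(Z^1)=i$. The conditioning event does not involve $z^0$, so $Q_i$ is increasing in all its arguments. Set $A_i'=Q_i(Z^0,\xi_i)$, where the $\xi_i$ are new independent uniform shocks. Define $B_j'$ from $V'$ and $J'$ in the same way, with further independent shocks. Then $(A_1',\dots,A_p',B_1',\dots,B_q')$ is a shock vector.

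Given $I'=i$ and $J'=j$, the three groups of shocks remain independent and the law of $Z^0$ is unchanged. Therefore $(A_i',B_j')$ has the conditional law of $(U',V')$ on this event. Pass to a subsequence along which the whole vector converges in law, and rescale each coordinate from its grid interval to $[0,1]$. The limit has the required margins, and its law belongs to $\Mb_{p+q}$ by Lemma \ref{L:uniform}.
\end{proof}

The criterion becomes explicit for the extreme semilinear copulas with diagonals $\delta_m(t)=(mt)\vee t^2$, $m\in[0,1]$, which were studied in \cite[Section 4]{DFU}. They are given by
$$C_{\delta_m}(u,v)=(u\wedge v)\,(m\vee u\vee v).$$
If $(A,B)$ has this law, then $A=B$ almost surely on $\{A\vee B\le m\}$, while $\PP(A=B>m)=0$. Moreover, $\{A\le m\}$ is independent of $B$, and $\{B\le m\}$ is independent of $A$.

\begin{cor}\label{C:ultra}
The patchwork with blocks $C_{\delta_{m_{ij}}}$ belongs to $\Mb_2$ if, and only if,
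\begin{equation}\label{eq:ultra}
m_{ij}\ge m_{ij'}\wedge m_{i'j'}\wedge m_{i'j}\qquad\text{for all }i,i',j,j' .
\end{equation}
\end{cor}
\begin{proof}
Suppose that the patchwork belongs to $\Mb_2$, and take the vector given by Theorem \ref{T:patch}. It is associated. Let $Y$ be one of its coordinates, and let $D$ and $H$ be decreasing events with $H$ independent of $Y$. Association of $H$ and $D\cup\{Y\le s\}$ gives
\begin{equation}\label{eq:chain}
\PP(H\cap D\cap\{Y>s\})\ge\PP(H)\,\PP(D\cap\{Y>s\}).
\end{equation}
Assume that $s=m_{ij}$ is smaller than $t=m_{ij'}\wedge m_{i'j'}\wedge m_{i'j}$. Apply \eqref{eq:chain} with $D=\{A_i\le t\}$, $Y=A_i$ and $H=\{B_{j'}\le m_{ij'}\}$. On $D\cap H$ we have $A_i=B_{j'}\le t$ almost surely, and this common value exceeds $s$ with positive probability. Repeat the argument twice, each time replacing $D$ by $D\cap H$: first with $Y=B_{j'}$ and $H=\{A_{i'}\le m_{i'j'}\}$, then with $Y=A_{i'}$ and $H=\{B_j\le m_{i'j}\}$. We obtain $\PP(A_i=B_j>m_{ij})>0$, a contradiction.

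Conversely, assume \eqref{eq:ultra}. Choose $0=t_0<\dots<t_n=1$ including all the $m_{ij}$. For each $l\ge1$, join $A_i$ to $B_j$ when $m_{ij}\ge t_l$. By \eqref{eq:ultra}, every component of this graph is complete bipartite or a single vertex. Attach to each component an independent shock with distribution function
$$F_l(x)=\frac{(x\vee t_{l-1})\wedge t_l}{t_l},\qquad x\in[0,1].$$
Let each $A_i$ and each $B_j$ be the maximum of its $n$ shocks. Since $\prod_{l>k}F_l(x)=x\vee t_k$, the margins are uniform. The variables $A_i$ and $B_j$ share exactly the shocks with $t_l\le m_{ij}$. Hence, for $u\le v$,
$$\PP(A_i\le u,B_j\le v)=u\prod_{l\colon t_l>m_{ij}}F_l(v)=u\,(v\vee m_{ij}),$$
and the case $v\le u$ is symmetric. Theorem \ref{T:patch} now applies.
\end{proof}

It matters in Theorem \ref{T:patch} that the larger vector is itself a limit of shock vectors. Mere compatibility of the blocks, which is the hidden-variable condition of \cite{Fine82}, is not sufficient.

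\begin{exmp}
Let $p=q=2$, $m_{11}=m_{12}=m_{21}=1/2$ and $m_{22}=0$. By Corollary \ref{C:ultra}, the patchwork is not in $\Mb_2$, although every block is in $\M_2$.

The blocks are nevertheless compatible. Choose $i$ and $j$ independently and uniformly in $\{1,2\}$. Make $A_i$ and $B_j$ uniform on $[0,1/2]$, independent if $i=j=2$ and equal otherwise. Draw the other two variables independently and uniformly from $[1/2,1]$. The resulting vector has the four prescribed margins.
\end{exmp}

\section{Increasing events}

For events, the error in Theorem \ref{T:main} is polynomial in the covariances. In this section an \emph{increasing indicator} is a $\{0,1\}$--valued increasing function of finitely many independent real random variables.

\begin{thm}\label{T:events}
For every $d$ there are $K,c>0$ with the following property. Let $f_1,\dots,f_d$ be increasing indicators on a common product space, and let $0<\varepsilon\le1$. Then there are increasing indicators $\tilde f_1,\dots,\tilde f_d$ on another product space such that:
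\begin{enumerate}
\item[(i)] the laws of $(f_1,\dots,f_d)$ and $(\tilde f_1,\dots,\tilde f_d)$ are within $K\varepsilon^c$ in total variation;
\item[(ii)] $\tilde f_i$ and $\tilde f_j$ depend on disjoint sets of variables whenever $\Cov(f_i,f_j)\le\varepsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Theorem \ref{T:removal} to the $r=2^d-1$ non-empty products of the $f_i$. By inclusion--exclusion, the laws of $(f_i)_i$ and $(f_i\circ\pi)_i$ are within $4^dK_r\varepsilon^{c_r}$ in total variation. Let $\tilde f_i$ indicate that $\Av_{S_i}(f_i\circ\pi)>1/2$. It differs from $f_i\circ\pi$ with probability at most $2K_r\varepsilon^{c_r}$.
\end{proof}

Sahi's conjecture for three events \cite{Sah08} (see also \cite{LS22}) can be written as
\begin{equation}\label{eq:sahi}
\mu(f)\Cov(g,h)\le\Cov(fg,h)+\Cov(fh,g)
\end{equation}
for increasing indicators $f,g,h$. Kahn \cite[Theorem 2]{Kah22} proved, for finite models, that the left side vanishes whenever the right side does. We obtain a bound that is uniform in the number of variables. It therefore holds for all limits of finite models as well.

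\begin{cor}\label{C:sahi}
There are absolute constants $K,c>0$ such that all increasing indicators $f,g,h$ on a common product space satisfy
$$\mu(f)\Cov(g,h)\le K\bigl(\Cov(fg,h)+\Cov(fh,g)\bigr)^c .$$
\end{cor}
\begin{proof}
Let $\varepsilon\in\,]0,1]$ be at least $\Cov(fg,h)+\Cov(fh,g)$, and put $\eta=K_5\varepsilon^{c_5}$. Apply Theorem \ref{T:removal} to $g,h,fg,fh,gh$, in this order. Let $e_a=\Av_{S_a}(f_a\circ\pi)$, $a=1,\dots,5$, be the resulting approximations. Then $S_2\cap S_3=S_1\cap S_4=\emptyset$. Since $fg\,|h-fh|=0$, part (ii) of the theorem gives
$$\mu\bigl(e_3|e_2-e_4|\bigr)\le3\eta .$$
Let $\bar e_2$ be the average of $e_2$ over the variables in $S_1\cap S_2$. Neither $e_3$ nor $e_4$ depends on these variables, so Jensen's inequality gives $\mu(e_3|\bar e_2-e_4|)\le3\eta$. Moreover, $e_3$ is independent of $(e_2,\bar e_2)$, and $e_1$ is independent of $\bar e_2$. Therefore
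$$\mu(e_3)\Cov(e_1,e_2)\le\mu(e_3)\,\|e_2-\bar e_2\|_1=\mu\bigl(e_3|e_2-\bar e_2|\bigr)\le6\eta .$$
By parts (i) and (ii), $|\mu(e_3)-\mu(fg)|\le\eta$ and $|\Cov(e_1,e_2)-\Cov(g,h)|\le5\eta$. Hence $\mu(fg)\Cov(g,h)\le12\eta$. Finally, Harris's inequality gives $\mu(fg)\ge\mu(f)\mu(g)\ge\mu(f)\Cov(g,h)$, and so
$$\bigl(\mu(f)\Cov(g,h)\bigr)^2\le12\eta .$$
The claim follows on letting $\varepsilon$ decrease to $\Cov(fg,h)+\Cov(fh,g)$.
\end{proof}

The exponent obtained in this way is very small. Corollary \ref{C:sahi} does not prove \eqref{eq:sahi}, which is the case $K=c=1$.

\section{Conclusions}

For a limit of monotone shock models, every pattern of pairwise independence can be realized by approximating models in which the corresponding common shocks are absent. Any closed condition on the law that holds for all $G$--shock vectors thus passes to all limits with the same independent pairs. We have not determined the best exponent in Theorem \ref{T:events}, nor whether it can be chosen independently of the number of events.

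\begin{thebibliography}{99}

\bibitem{BKS99} I.~Benjamini, G.~Kalai, O.~Schramm, Noise sensitivity of Boolean functions and applications to percolation, Publ. Math. IH\'ES 90 (1999) 5--43.

\bibitem{DD07} B.~De Baets, H.~De Meyer, Orthogonal grid constructions of copulas, IEEE Trans. Fuzzy Syst. 15 (2007) 1053--1062.

\bibitem{DFU} F.~Durante, J.~Fern\'andez-S\'anchez, M.~\'Ubeda-Flores, Extreme semilinear copulas, arXiv:2501.07961.

\bibitem{DKMS08} F.~Durante, A.~Koles\'arov\'a, R.~Mesiar, C.~Sempi, Semilinear copulas, Fuzzy Sets and Systems 159 (2008) 63--76.

\bibitem{DSS09} F.~Durante, S.~Saminger-Platz, P.~Sarkoci, Rectangular patchwork for bivariate copulas and tail dependence, Comm. Statist. Theory Methods 38 (2009) 2515--2527.

\bibitem{DS16} F.~Durante, C.~Sempi, Principles of Copula Theory, CRC Press, Boca Raton, 2016.

\bibitem{Eld13} R.~Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013) 532--569.

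\bibitem{Eld19} R.~Eldan, Second-order bounds on correlations between increasing families, arXiv:1912.11641.

\bibitem{EPW67} J.~D. Esary, F.~Proschan, D.~W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466--1474.

\bibitem{Fine82} A.~Fine, Hidden variables, joint probability, and the Bell inequalities, Phys. Rev. Lett. 48 (1982) 291--295.

\bibitem{Fin92} H.~Finner, A generalization of H\"older's inequality and some probability inequalities, Ann. Probab. 20 (1992) 1893--1901.

\bibitem{Gla24} N.~Gladkov, A strong FKG inequality for multiple events, arXiv:2305.02653.

\bibitem{Har60} T.~E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13--20.

\bibitem{Kah22} J.~Kahn, A note on positive association, arXiv:2210.08653.

\bibitem{KKM16} G.~Kalai, N.~Keller, E.~Mossel, On the correlation of increasing families, J. Combin. Theory Ser. A 144 (2016) 250--276.

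\bibitem{KMS14} N.~Keller, E.~Mossel, A.~Sen, Geometric influences II: correlation inequalities and noise sensitivity, Ann. Inst. Henri Poincar\'e Probab. Stat. 50 (2014) 1121--1139.

\bibitem{LS22} E.~H. Lieb, S.~Sahi, On the extension of the FKG inequality to $n$ functions, J. Math. Phys. 63 (2022) 043301.

\bibitem{MSS16} J.-F. Mai, S.~Schenk, M.~Scherer, Exchangeable exogenous shock models, Bernoulli 22 (2016) 1278--1299.

\bibitem{Mar96} A.~W. Marshall, Copulas, marginals, and joint distributions, in: Distributions with Fixed Marginals and Related Topics, IMS Lecture Notes Monogr. Ser. 28, 1996, pp. 213--222.

\bibitem{MO67} A.~W. Marshall, I.~Olkin, A multivariate exponential distribution, J. Amer. Statist. Assoc. 62 (1967) 30--44.

\bibitem{MOm22} B.~Moj\v{s}kerc, M.~Omladi\v{c}, Extreme generators of shock induced copulas, Appl. Math. Comput. (2022).

\bibitem{Nel73} E.~Nelson, The free Markoff field, J. Funct. Anal. 12 (1973) 211--227.

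\bibitem{OR16} M.~Omladi\v{c}, N.~Ru\v{z}i\'c, Shock models with recovery option via the maxmin copulas, Fuzzy Sets and Systems 284 (2016) 113--128.

\bibitem{Sah08} S.~Sahi, Higher correlation inequalities, Combinatorica 28 (2008) 209--227.

\bibitem{Tal96} M.~Talagrand, How much are increasing sets positively correlated?, Combinatorica 16 (1996) 243--258.

\end{thebibliography}

\end{document}
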